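\documentclass{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\runtitle{Stochastic Port-Hamiltonian Systems with Hidden Momenta}

\title{Stochastic Port-Hamiltonian Systems with Hidden Momenta:\\
Identifiability from Position Snapshots at a Fixed Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic port-Hamiltonian neural networks are trained on full-state data, with losses that are accurate only for small sampling steps. In many experiments only positions are recorded and the step cannot be reduced. We prove that such data still determine the system. We consider mechanical systems with additive noise on the momenta, whose force is the sum of an unknown stable linear part, a shallow sigmoidal network of any width, and an arbitrary smooth rapidly decreasing function of position and momentum. For almost every linear part, and every sampling step outside an explicit discrete set of resonances, the stationary law of finitely many consecutive positions determines the entire force law and the noise covariance. There is no Nyquist condition, and the nonlinearity need not be small or generic. With one degree of freedom every stable linear part is covered and the resonances cannot be admitted. If the linear part is known and minimal, one scalar sensor determines an arbitrary rapidly decreasing nonlinearity. The proof reweights the recorded data so that they simulate a time-of-flight measurement of the hidden state.
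\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}
Stochastic port-Hamiltonian systems (SPHS) describe noisy physical systems through their stored energy, interconnection and dissipation \cite{cordoni}. Di Persio, Ehrhardt and Outaleb \cite{source} parameterize these objects by neural networks. They prove that the resulting stochastic port-Hamiltonian neural networks (SPH-NNs) approximate a given SPHS on compact sets and inherit its energy estimates. Their theorem says that an accurate network exists. To learn it, one also needs to know that a network which reproduces the data is accurate.

\subsection{Learning from Incomplete Snapshots}
The training objectives of \cite{source} use the full state, and partial observation is left open there. They also replace one sampling step $\Delta$ by one Euler step, which is justified as $\Delta\to0$. A camera or an encoder provides neither. It records positions, at a rate fixed by the hardware.

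Three difficulties then occur together. The momentum is hidden, so the recorded sequence is not Markov. The system may oscillate many times between two samples, so different dynamics may be aliases of each other. Finally, the noise acts on the momenta only, so the generator is neither elliptic nor self-adjoint. We ask whether the record nevertheless determines the Hamiltonian, the dissipation and the noise.

\subsection{Related Work on Sampled Diffusions}
Second-order stochastic systems have been estimated from positions both parametrically \cite{pokern,ditlevsensamson} and nonparametrically \cite{cattiaux,bruckner}. The guarantees in these works require $\Delta\to0$, a limit in which differences of positions reveal the velocity. Estimating functions for integrated diffusions at a fixed step \cite{ditlevsensorensen} concern parametric models.

When the step is fixed and the full state is observed, linear systems can have aliases \cite{phillips,hansensargent}. For scalar continuous-time autoregressions, Pandit and Wu \cite{pandit} observed that the moving-average part of the sampled process can resolve them. Hansen and Scheinkman \cite{hansenscheinkman} showed that reversible diffusions are identified, and statistical theories for reversible models are developed in \cite{gobet,nickl}. These arguments use self-adjointness.

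Nonparametric identification of hidden Markov models with continuous states rests on injectivity assumptions for conditional expectation operators \cite{hushum}, or on observing the whole state in additive noise \cite{gassiat}. It recovers a discrete-time kernel. In the Hamiltonian setting, deterministic latent models are learned from partial observations in \cite{meltzer,li}, and \cite{li} studies identifiability up to a diffeomorphism of the latent space. We know of no earlier result that identifies a nonparametric force law, depending on position and momentum, from positions at a fixed step.

\subsection{Present Work}
A physicist measures the momentum of a trapped particle by releasing it and recording where it flies. We show that passive data already contain this experiment. Weighting the record by the exponential of a suitable linear combination of samples acts like a large input at the noisy ports. We design this virtual input so that it ejects the state from the nonlinear region at one sampling instant and returns it at a later one. In the limit of large amplitude, the flight in between is linear and Gaussian. The samples taken during the flight then measure the hidden state at both of its ends, up to Gaussian errors that can be deconvolved. Two flights separated by one step reveal the transition kernel of the full state.

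The use of a high-speed limit is borrowed from inverse scattering \cite{enss}, and the flights are exponential splines \cite{unser}.

\subsection{Contributions}
First, we prove that position snapshots identify a mechanical SPHS with additive noise and an admissible force (Theorem~\ref{thm:main}(a)). Admissible forces include shallow sigmoidal networks and are unrestricted on any given compact set. The only condition on $\Delta$ is a nonresonance condition for the linear part, and it is sharp for one degree of freedom (Remark~\ref{rem:sharp}).

Second, when the linear part is known, we prove the same for rapidly decreasing nonlinearities and any linear sensor that satisfies two Kalman rank conditions (Theorem~\ref{thm:main}(b)). The sensor may be scalar, whatever the dimension of the state.

Third, we deduce that the Hamiltonian and the energy balance are determined by the data (Corollary~\ref{cor:energy}), and that they can be learned consistently from one record of positions (Corollary~\ref{cor:learning}).

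\subsection{Organization of the Paper}
Section~\ref{sec:background} fixes the setting and treats full-state data. Section~\ref{sec:mechanical} introduces the mechanical models and identifies their linear part. Section~\ref{sec:flights} constructs the flights. Section~\ref{sec:main} proves the main theorem. Limitations are discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes.

\section{Theoretical Background}\label{sec:background}
We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives, and $\mathcal S$ for the Schwartz class.

\subsection{Stochastic Port-Hamiltonian Systems with a Linear Part}
An unforced SPHS with additive noise has drift $b=(J-R)\nabla H$, where $J=-J^\top$ and $R\succeq0$. We study systems whose drift is linear up to a bounded term that enters through the noisy ports:
\begin{equation}\label{eq:system}
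dX_t=\bigl(AX_t+Bf(X_t)\bigr)\,dt+B\,dW_t,\qquad Y_k=CX_{k\Delta}.
\end{equation}
Here $X_t\in\R^n$ with $n\ge2$, $W$ is a $d$-dimensional Brownian motion, and $Y_k\in\R^l$. Throughout, $A$ is Hurwitz, $(A,B)$ is controllable, $C$ has rank $l$, and $f\in C_b^\infty(\R^n;\R^d)$. The system with $f=0$ is the \textit{linear part}. Its stationary covariance $\Sigma\succ0$ solves
\begin{equation}\label{eq:lyapunov}
A\Sigma+\Sigma A^\top+BB^\top=0.
\end{equation}

By Girsanov's theorem and controllability, the transition laws $P_t(x,\cdot)$, $t>0$, are equivalent to Lebesgue measure. By variation of constants, $X$ stays within a deterministic bounded distance of the solution of the linear part. Hence there is a unique invariant probability measure $\mu$, it is equivalent to Lebesgue measure, and the sampled chain is ergodic. The data $Y_k$ always come from the stationary solution, which is the stationary Gaussian solution of the linear part plus a bounded process.

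\subsection{Sampling and Observability}
\begin{defn}
The step $\Delta$ is \textit{nonresonant} if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/\Delta$. The linear part is \textit{minimal} if the pairs $(C,A)$ and $(C\Sigma,A^\top)$ are observable.
\end{defn}

The resonant steps form a finite union of arithmetic progressions. Minimality says that $Ce^{tA}\Sigma C^\top$ is a minimal realization of the output covariance of the linear part \cite{lindquist}. For a thermal linear SPHS, with $A=(J-R)Q$ and $BB^\top=2R$, it means that $C$ observes both $(J-R)Q$ and $(-J-R)Q$.

If $\Delta$ is nonresonant, then $A$ is a polynomial in $e^{\Delta A}$. Minimality then implies that $(C,e^{\pm\Delta A})$ and $(C\Sigma,e^{\pm\Delta A^\top})$ are observable. We put
\begin{equation}\label{eq:Theta}
m=4n,\qquad T=m\Delta,\qquad
\Theta(t)=\Sigma e^{-tA^\top}-e^{tA}\Sigma=e^{tA}\int_0^te^{-sA}BB^\top e^{-sA^\top}ds.
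\end{equation}
The last equality follows from \eqref{eq:lyapunov}. It shows that $\Theta(t)$ is invertible for $t\ne0$.

\begin{lem}\label{lem:bridge}
Let the linear part be minimal and $\Delta$ nonresonant, and let $Z$ solve the linear part. Given $Z_0=x$ and $Z_T=x'$, the vector $(CZ_{k\Delta})_{0\le k\le m}$ is Gaussian. Its covariance $\Xi$ does not depend on $(x,x')$, and its mean $M(x,x')$ is an injective linear function of $(x,x')$.
\end{lem}

\begin{pf}
Only injectivity needs proof. Given $Z_0$, the covariance of $Z_t$ with $Z_T$ is $\Theta(t)e^{TA^\top}$. So the mean of the bridge has the form $e^{tA}\alpha+\Sigma e^{-tA^\top}\beta$ for some vectors $\alpha,\beta$. The matrices $e^{\Delta A}$ and $e^{-\Delta A^\top}$ have disjoint spectra, hence the pair
\[
\bigl([\,C\ \ C\Sigma\,],\ \diag(e^{\Delta A},e^{-\Delta A^\top})\bigr)
\]
is observable. If $M(x,x')=0$, then $\alpha=\beta=0$, and therefore $x=x'=0$.
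\end{pf}

\subsection{Uniqueness for Full-State Snapshots}
The next result excludes aliasing once the kernel of the full state is known. The noise may be degenerate. The proof starts from the commutation relation used in \cite{hansenscheinkman}, and its second step is a Harnack inequality with a power in the spirit of \cite{wang}.

\begin{prop}\label{prop:full}
Let $b(x)=Ax+Bf(x)$ and $V\in C_b^\infty(\R^n;\R^n)$. If the equations with drifts $b$ and $b+V$ and noise $B\,dW$ have the same kernel $P_\Delta$ for one $\Delta>0$, then $V=0$.
\end{prop}

\begin{pf}
\textit{Step 1: the flow of $V$ is a symmetry.}
Both drifts have bounded derivatives, so for $\varphi\in C_c^\infty$ the function $P_\Delta\varphi$ is smooth and both generators commute with $P_\Delta$ on $\varphi$. Subtracting gives $V\cdot\nabla P_\Delta\varphi=P_\Delta(V\cdot\nabla\varphi)$. Let $\Phi_s$ be the flow of $V$. Then $P_\Delta(\varphi\circ\Phi_s)$ solves the transport equation of $V$, so it equals $(P_\Delta\varphi)\circ\Phi_s$. This identity extends to nonnegative Borel $\varphi$, and to $P_\tau$ for every positive multiple $\tau$ of $\Delta$. Fix $s$ and $\tau$.

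For each Brownian path, $X_0\mapsto X_\tau$ is a diffeomorphism with Jacobian $\exp\int_0^\tau\dive b(X_t)\,dt$. Changing variables and reversing time shows that the adjoint of $P_\tau$ for Lebesgue measure is
\[
P_\tau^*\psi(x)=\E_x\Bigl[\psi(\check X_\tau)\,e^{-\int_0^\tau\dive b(\check X_t)dt}\Bigr],
\qquad d\check X_t=-b(\check X_t)\,dt+B\,dW_t .
\]
The dual form of the symmetry is $j_s\,(P_\tau^*\psi)\circ\Phi_s=P_\tau^*(j_s\,\psi\circ\Phi_s)$, where $j_s=\det D\Phi_s$ is bounded above and away from zero. Take $\psi(x)=e^{\eta^\top x}$ and put $G_\eta=P_\tau^*\psi$, which is continuous. Since $|\Phi_s(x)-x|\le|s|\,\|V\|_\infty$,
\begin{equation}\label{eq:symmetry}
\log G_\eta(\Phi_s(x))-\log G_\eta(x)\le|s|\,\|V\|_\infty|\eta|+O(1)\qquad\text{as }|\eta|\to\infty.
\end{equation}

\textit{Step 2: asymptotics of $G_\eta$.}
We claim that for fixed $x,x'$,
\begin{equation}\label{eq:ratio}
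\log G_\eta(x')-\log G_\eta(x)=\eta^\top e^{-\tau A}(x'-x)+o(|\eta|).
\end{equation}
Put $c(t)=B^\top e^{-(\tau-t)A^\top}\eta$, and let $\tilde\E$ refer to the equation for $\check X$ with the additional drift $Bc(t)$. Variation of constants and the Cameron--Martin formula give
\[
\log G_\eta(x)=\eta^\top e^{-\tau A}x+\tfrac12\int_0^\tau|c|^2dt
+\log\tilde\E_x\,e^{-\int_0^\tau c^\top f(\check X_t)dt}+O(1).
\]
Let $0<\delta<\tau$. By the Markov property, the last logarithm differs by at most $L\delta|\eta|$ from $\log\tilde\E_x v(\check X_\delta)$. Here the function $v$ does not depend on $x$, it satisfies $|\log v|\le L|\eta|$, and $L$ is independent of $\eta$ and $\delta$.

If $f$ is replaced by zero, the laws of $\check X_\delta$ started from $x$ and $x'$ are nondegenerate Gaussians. Their common covariance and the difference of their means do not depend on $\eta$. Restoring the bounded term $f$ multiplies them by densities whose moments of every real order are bounded independently of $\eta$. H\"older's inequality therefore gives, for each $r>1$, a constant $L'$ independent of $\eta$ such that
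\[
\tilde\E_{x'}v(\check X_\delta)\le L'\bigl(\tilde\E_xv(\check X_\delta)^r\bigr)^{1/r}
\le L'e^{2L(r-1)|\eta|}\,\tilde\E_xv(\check X_\delta).
\]
The same holds with $x$ and $x'$ exchanged. As $\delta$ and $r-1$ are arbitrarily small, \eqref{eq:ratio} follows.

\textit{Step 3.}
Letting $\eta\to\infty$ along each ray in \eqref{eq:symmetry} and \eqref{eq:ratio} gives $|e^{-\tau A}(\Phi_s(x)-x)|\le|s|\,\|V\|_\infty$. Hence $|\Phi_s(x)-x|\le\|e^{\tau A}\|\,|s|\,\|V\|_\infty$, which tends to zero as $\tau\to\infty$. So $\Phi_s$ is the identity for every $s$, and $V=0$.
\end{pf}

\section{Mechanical Systems with Hidden Momenta}\label{sec:mechanical}
A \textit{mechanical system} with $l$ degrees of freedom, observed through its positions, is
\begin{equation}\label{eq:mechanical}
dq_t=p_t\,dt,\qquad dp_t=\bigl(-Kq_t-\Gamma p_t+F(q_t,p_t)\bigr)dt+\sigma\,dW_t,\qquad Y_k=q_{k\Delta},
\end{equation}
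with $\sigma\in\R^{l\times l}$ invertible. This is \eqref{eq:system} with $n=2l$, $f=\sigma^{-1}F$ and
\[
A=\begin{pmatrix}0&I\\-K&-\Gamma\end{pmatrix},\qquad
B=\begin{pmatrix}0\\ \sigma\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.
\]
As before, $A$ is Hurwitz. The matrices $K$ and $\Gamma$ need not be symmetric, so a constant mass matrix can be absorbed in the coefficients. The port-Hamiltonian case with unit masses is
\begin{equation}\label{eq:PH}
H=\tfrac12|p|^2+U(q),\qquad
J=\begin{pmatrix}0&I\\-I&J_0(q,p)\end{pmatrix},\qquad
R=\begin{pmatrix}0&0\\0&R_0(q,p)\end{pmatrix},
\end{equation}
whose total force is $-\nabla U(q)+(J_0-R_0)p$.

\begin{defn}\label{def:admissible}
A force $F$ is \textit{admissible} if it is a finite sum
\[
F(x)=F_0(x)+\sum_i\phi_i(w_i^\top x),\qquad x=(q,p),
\]
where $F_0\in\mathcal S$, the $w_i$ are unit vectors, and the $\phi_i\colon\R\to\R^l$ satisfy $\phi_i'\in\mathcal S$.
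\end{defn}

The sum covers tanh and logistic networks with one hidden layer and arbitrary weights, as well as the gradients of such networks. The term $F_0$ covers Gaussian radial basis networks, and any smooth force or deep network multiplied by a cutoff. In particular, every smooth force law agrees on any given compact set with that of a system \eqref{eq:mechanical} with admissible $F$.

We first identify the linear part. Let $\zeta_j$ be the distinct eigenvalues of $A$, let $\Pi_j$ be the spectral projections, and put
\[
S_j=C\Pi_j\Sigma C^\top+(C\Pi_j\Sigma C^\top)^\top .
\]
Call the linear part \textit{regular} if $A$ is cyclic and the matrices $\operatorname{Im}S_j$ with $\operatorname{Im}\zeta_j>0$ are linearly independent.

\begin{lem}\label{lem:linear}
\begin{enumerate}
\item The linear part of \eqref{eq:mechanical} is minimal.
\item If it is regular and $\Delta$ is nonresonant, then every mechanical system with the same law of $(Y_0,\dots,Y_{2n-1})$ has the same $K$, $\Gamma$ and $\sigma\sigma^\top$.
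\item For $l=1$ every linear part is regular. For any $l$, Lebesgue almost every $(K,\Gamma,\sigma)$ with $A$ Hurwitz is regular.
\end{enumerate}
\end{lem}

\begin{pf}
(1) We have $CA=(0\ \ I)$. Since $CB=0$, \eqref{eq:lyapunov} gives $C\Sigma A^\top=-CA\Sigma$. Both observability matrices thus have rank $n$.

(2) The data are Gaussian up to a bounded term. So $\lambda^{-2}\log\E\exp(\lambda\sum_k\theta_k^\top Y_k)$ tends, as $\lambda\to\infty$, to half the variance of the same sum for the linear part. The data therefore determine $\rho(t)=Ce^{tA}\Sigma C^\top$ at $t=k\Delta$, $0\le k<2n$. These $2n$ Markov parameters determine a minimal realization of order $n$ up to similarity. Hence the covariance function of the second linear part is $\rho'(t)=Ce^{tA'}\Sigma C^\top$ for a real matrix $A'$ with $e^{\Delta A'}=e^{\Delta A}$.

The matrix $A'$ commutes with the cyclic matrix $e^{\Delta A}$, so it is a polynomial in $A$, and $e^{\Delta(A'-A)}=I$. Thus $A'=A+\frac{2\pi i}{\Delta}\sum_jk_j\Pi_j$ with integers $k_j$. Since $A'$ is real, $k_j=0$ for real $\zeta_j$, and conjugate eigenvalues have opposite $k_j$. By \eqref{eq:lyapunov} and $CB=0$, the derivatives of $\rho$ and $\rho'$ at zero are both skew-symmetric. Subtracting them gives
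\[
\sum_{\operatorname{Im}\zeta_j>0}k_j\operatorname{Im}S_j=0 .
\]
So all $k_j$ vanish and $\rho'=\rho$. The two linear parts then have the same law of $q$ in continuous time, hence of $(q,\dot q)$, hence the same $A$ and $BB^\top$.

(3) For $l=1$ the matrix $A$ is cyclic. If it has a nonreal eigenvalue $\zeta$, then $\rho(t)=\operatorname{Re}(Se^{\zeta t})$ with $\operatorname{Re}S>0$ and $\operatorname{Re}(\zeta S)=0$. As $\operatorname{Re}\zeta<0$, this forces $\operatorname{Im}S\ne0$.

For general $l$, the spectrum is simple almost everywhere. For each family of disjoint pairs $\{j,j'\}$, form the Gram determinant of the matrices $S_j-S_{j'}$ for the bilinear trace form. The product of these determinants is symmetric in the eigenvalues, so it is a rational function of $(K,\Gamma,\sigma)$. Where it is nonzero, the family of conjugate pairs shows that the linear part is regular.

It remains to see that this function is not identically zero. For uncoupled overdamped oscillators, $S_j=s_je_{i(j)}e_{i(j)}^\top$, each oscillator $i$ owns two indices $j$, and $(s_j)$ ranges over an open subset of $\R^n$. A family of pairs is a multigraph on the oscillators with degrees at most two. So one index can be chosen from each pair in such a way that the chosen indices have distinct owners. Setting $s_j=1$ for the chosen indices and $s_j=0$ otherwise shows that each Gram determinant is a nonzero polynomial in $(s_j)$.
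\end{pf}

\section{Virtual Time-of-Flight Measurements}\label{sec:flights}
In this section the linear part is minimal and $\Delta$ is nonresonant.

\subsection{Construction of the Flights}
Let $\mathcal E$ be the linear space of sequences $\theta=(\theta_0,\dots,\theta_m)$ in $\R^l$ such that
\begin{equation}\label{eq:constraints}
\sum_ke^{k\Delta A^\top}C^\top\theta_k=0,\qquad\sum_ke^{-k\Delta A}\Sigma C^\top\theta_k=0 .
\end{equation}
Put $\xi(t)=\Theta(t)C^\top$. The \textit{flight} associated with $\theta\in\mathcal E$ is the pair
\[
u(t)=\sum_{k\Delta>t}B^\top e^{(k\Delta-t)A^\top}C^\top\theta_k,\qquad
\bar x(t)=\sum_{k\Delta>t}\xi(t-k\Delta)\,\theta_k .
\]
By \eqref{eq:constraints}, both sums vanish when taken over all $k$. So $u$ and $\bar x$ vanish outside $[0,T]$, and each sum equals minus the sum over $k\Delta\le t$. The path $\bar x$ is continuous and solves $\dot{\bar x}=A\bar x+Bu$. Variation of constants in \eqref{eq:system} gives the basic identity
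\begin{equation}\label{eq:basic}
\sum_{k=0}^m\theta_k^\top Y_k=\int_0^Tu(t)^\top\bigl(f(X_t)\,dt+dW_t\bigr),
\end{equation}
in which the hidden initial state has cancelled by \eqref{eq:constraints}.

\begin{lem}\label{lem:flight}
For almost every $\theta\in\mathcal E$, the vectors $\theta_0,\theta_m$ are nonzero and $\bar x(t)\neq0$ for $0<t<T$.

Suppose in addition that the system is mechanical, and let $w=(w_q,w_p)\neq0$. Then for almost every $\theta$ the following hold.
\begin{enumerate}
\item The input $u$ is continuous and vanishes to order exactly one at both ends of $[0,T]$.
\item The function $g=w^\top\bar x$ is $C^1$ and has finitely many zeros in $(0,T)$, all simple.
\item At both ends, $g$ vanishes to order exactly two if $w_p\ne0$, and exactly three if $w_p=0$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $\chi$ be the product of the characteristic polynomials of $e^{\Delta A}$ and $e^{-\Delta A}$. It has degree $2n$, and $\chi(0)\ne0$. By the Cayley--Hamilton theorem, $\theta\in\mathcal E$ whenever $\sum_kz^k\theta_k$ is divisible by $\chi(z)$. Hence the first $2n+1$ entries of an element of $\mathcal E$ can be prescribed freely, and so can the last $2n+1$. On $(0,T/2]$ we thus have
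\[
\bar x(t)=-\sum_{k\Delta<t}\xi(t-k\Delta)\theta_k
\]
with free coefficients. We argue on this half. The other half is treated in the same way, using the sum over $k\Delta>t$.

For $0<t\le\Delta$ we have $\bar x(t)=-\xi(t)\theta_0\ne0$ whenever $\theta_0\neq0$. For larger $t$, the range of $\theta\mapsto\bar x(t)$ contains the columns of $\xi(s)$ and $\xi(s+\Delta)$, where $s\in(0,\Delta]$ is congruent to $t$ modulo $\Delta$. This range is never zero, and we claim that it has dimension at least two for all but finitely many $t$. Otherwise $l=1$ and, by analyticity, $\xi(s)$ and $\xi(s+\Delta)$ are parallel for all $s$. Some $v\neq0$ is then orthogonal to every $\xi(k\Delta)$, $k\ge1$, that is,
\[
v^\top\Sigma e^{-k\Delta A^\top}C^\top=v^\top e^{k\Delta A}\Sigma C^\top .
\]
The two sides satisfy recurrences with coprime characteristic polynomials, so both vanish. This contradicts the observability of $(C,e^{-\Delta A})$. Consequently the $\theta$ for which $\bar x$ has a zero lie in countably many smooth one-parameter families of subspaces of codimension two and finitely many proper subspaces. They form a null set.

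Now let the system be mechanical. Since $CB=0$, the input $u$ is continuous and $\bar x$ is $C^1$. Writing $\bar x=(\bar q,\bar p)$, we have as $t\downarrow0$
\[
u=t\,\sigma^\top\theta_0+O(t^2),\qquad
\bar p=\tfrac{t^2}2\sigma\sigma^\top\theta_0+O(t^3),\qquad
\bar q=\tfrac{t^3}6\sigma\sigma^\top\theta_0+O(t^4).
\]
This gives (1) and (3). For (2), the identity $A\Sigma C^\top=-\Sigma A^\top C^\top$ yields
\[
[\,\xi(s)\ \ \dot\xi(s)\,]=\Theta(s)\,[\,C^\top\ \ -A^\top C^\top]=\Theta(s)\diag(I,-I),
\]
which is invertible for $s\ne0$. So at each $t\in(0,T)$ the linear functionals $\theta\mapsto g(t)$ and $\theta\mapsto\dot g(t)$ are not both zero. By analyticity of $w^\top\xi$, the first is zero for only finitely many $t$. Almost every $\theta$ has no double zero at those times or at the sampling instants. At all other times $(t,\theta)\mapsto g(t)$ is a smooth submersion, and Sard's theorem shows that the zeros are simple for almost every $\theta$. By (3) they do not accumulate at the ends.
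\end{pf}

\subsection{The High-Speed Limit}
We consider two cases.
\begin{enumerate}
\item[(M)] The system is mechanical and $F$ is admissible. Then $f=\sigma^{-1}F$ is also admissible, and we write $f=f_0+\sum_i\phi_i(w_i^\top\,\cdot\,)$.
\item[(S)] The system is of the general form \eqref{eq:system} and $f=f_0\in\mathcal S$.
\end{enumerate}
Fix $\theta$ so that Lemma~\ref{lem:flight} holds, in case (M) for every $w_i$. For all but finitely many $t\in(0,T)$, and uniformly for bounded $z$,
\begin{equation}\label{eq:finfty}
f(\lambda\bar x(t)+z)\to f_\infty(t):=\sum_i\phi_i\bigl(\sgn(w_i^\top\bar x(t))\,\infty\bigr)
\qquad\text{as }\lambda\to\infty .
\end{equation}
By a \textit{path} we mean a continuous map $z\colon[0,T]\to\R^n$. In case (M) we also require that its momentum component is the derivative of its position component.

\begin{lem}\label{lem:limit}
There are a constant $\kappa_0$, continuous functions $\kappa^\pm$ on $\R^l$ and $\psi^\pm$ on $\R^n$, and a linear function $\ell(z)$ of finitely many values of $z$, with the following properties. For $\lambda\ge1$ define $\mathcal R_\lambda$ by
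\[
\lambda\int_0^Tu^\top f(\lambda\bar x+z)\,dt
=\lambda\kappa_0+\lambda^{1/3}\bigl[\kappa^-(Cz_0)+\kappa^+(Cz_T)\bigr]+\mathcal R_\lambda(z).
\]
\begin{enumerate}
\item $|\mathcal R_\lambda(z)|\le L\,(1+\|z\|_\infty)^{7/4}$, with $L$ independent of $\lambda$ and of the path $z$.
\item If paths $z^\lambda$ converge uniformly to $z$ as $\lambda\to\infty$, then $\mathcal R_\lambda(z^\lambda)\to\psi^-(z_0)+\psi^+(z_T)+\ell(z)$.
\end{enumerate}
\end{lem}

Two features of this expansion will be used. The divergent terms depend on observed quantities only, and the limit is linear in the interior values of the path.

\begin{pf}
Put $\kappa_0=\int_0^Tu^\top f_\infty\,dt$ and $\Lambda=1+\|z\|_\infty$. The symbol $\lesssim$ hides constants independent of $\lambda$ and $z$. The statement is additive in $f$, so we treat one term at a time.

For the term $f_0$, put $g=\bar x$, $v=z$ and $h=f_0$. For a term $\phi(w^\top\,\cdot\,)$, put $g=w^\top\bar x$ and $v=w^\top z$, and put $h=\phi-\phi(\pm\infty)$ on each interval where $g$ has the sign $\pm$. We must study $\lambda\int u^\top h(\lambda g+v)\,dt$. In both cases
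\begin{equation}\label{eq:decay}
|h(\lambda g+a)|+|h'(\lambda g+a)|\lesssim\bigl(1+(\lambda|g|-\Lambda)_+\bigr)^{-2}
\qquad\text{for }|a|\le\Lambda .
\end{equation}
Hence a closed interval without zeros of $g$ contributes $O(\Lambda)$, and its contribution tends to zero in (2). It remains to treat short one-sided neighbourhoods of the finitely many zeros. After translating and possibly reversing time, such a neighbourhood is $[0,t_*]$ with $g(0)=0$.

\textit{Zeros of balanced order.}
Suppose that, for some integer $r\ge0$,
\[
u(t)=t^r(\hat u+o(1)),\qquad g(t)=\frac{t^{r+1}}{r+1}(\hat g+o(1)),\qquad\hat g\ne0 .
\]
Substitute $s=\lambda t^{r+1}/(r+1)$. By \eqref{eq:decay} the contribution is $O(\Lambda)$. By dominated convergence, in (2) it tends to
\begin{equation}\label{eq:halfline}
\int_0^\infty\hat u^\top h(s\hat g+v_0)\,ds ,
\end{equation}
which is continuous in $v_0$.

This covers $f_0$ at both ends. Indeed, $u$ is analytic near each end and, by controllability, not identically zero there. Its leading coefficient $\hat u$ lies in the range of $B^\top$, so $\hat g=\pm B\hat u\neq0$. It covers ridge terms with $w_p\ne0$ at both ends, with $r=1$. These limits are put into $\psi^\pm$.

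It also covers both sides of a simple interior zero $t_0$, with $r=0$. The two integrals \eqref{eq:halfline} then add up to
\[
\frac{u(t_0)^\top}{|\dot g(t_0)|}\int_\R\bigl[\phi(s+v_{t_0})-\phi(\sgn(s)\,\infty)\bigr]ds .
\]
The derivative of this integral in $v_{t_0}$ is the constant $\phi(\infty)-\phi(-\infty)$. So the limit is affine in $z_{t_0}$. Its linear part is put into $\ell$, and its constant part into $\psi^-$.

\textit{Ridge terms with $w_p=0$ at an end.}
Here $u$ and $g$ are analytic on $[0,t_*]$ and vanish to orders one and three. Choose $t_*$ so that $|\dot g|$ is comparable to $t^2$, and use the variable $s=\lambda|g(t)|$, so that $\lambda g=\pm s$. The value $v_0$ is a linear function of the observed position at this end. Moreover $v$ is $C^1$ with $|\dot v|\le\Lambda$. We split the contribution as $I_0+I_1$, where
\[
I_0=\lambda\int_0^{t_*}u^\top h(\lambda g+v_0)\,dt,\qquad
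I_1=\lambda\int_0^{t_*}u^\top\bigl[h(\lambda g+v_t)-h(\lambda g+v_0)\bigr]dt .
\]

Both $u/|\dot g|$ and $|g|^{-1/3}$ have a simple pole at $t=0$. Hence $u/|\dot g|=a_0|g|^{-1/3}+a_1(t)$ for a constant vector $a_0$ and a continuous function $a_1$. Therefore
\[
I_0=\int_0^{\lambda|g(t_*)|}\bigl(\lambda^{1/3}s^{-1/3}a_0+a_1(t)\bigr)^\top h(\pm s+v_0)\,ds .
\]
We put $\int_0^\infty s^{-1/3}a_0^\top h(\pm s+v_0)\,ds$ into the function $\kappa^\pm$ of this end. The factor $\lambda^{1/3}s^{-1/3}$ is bounded for $s\ge\lambda|g(t_*)|$. So by \eqref{eq:decay} the rest of $I_0$ is $O(\Lambda)$, and in (2) it tends to $\int_0^\infty a_1(0)^\top h(\pm s+v_0)\,ds$.

Next,
\[
I_1=\int_0^{\lambda|g(t_*)|}\frac{t\,u(t)^\top}{|\dot g(t)|}\;
\frac{h(\pm s+v_t)-h(\pm s+v_0)}{t}\,ds .
\]
The first factor is continuous at $t=0$. By \eqref{eq:decay} and dominated convergence, in (2) the integral tends to $\dot v_0\int_0^\infty a_2^\top h'(\pm s+v_0)\,ds$ for a constant vector $a_2$. This is a continuous function of the state at this end, and both limits are put into $\psi^\pm$.

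Finally we bound $I_1$. Let $t_1$ be the largest $t\le t_*$ with $\lambda|g(t)|\le2\Lambda$, so that $t_1\lesssim(\Lambda/\lambda)^{1/3}$. For $t>t_1$ the integrand is $\lesssim\Lambda(1+s)^{-2}$, by \eqref{eq:decay}. For $t\le t_1$ we have $|v_t-v_0|\le\Lambda t_1$. Since $h'=\phi'$ decays in both directions, the integrand is then
\[
\lesssim\Lambda\bigl(1+(|{\pm s}+v_0|-\Lambda t_1)_+\bigr)^{-2}.
\]
Thus $|I_1|\lesssim\Lambda+\Lambda^2t_1\lesssim\Lambda+\Lambda^{7/3}\lambda^{-1/3}$. Also $|I_1|\lesssim\lambda$, because $h$ is bounded. Since $\min(\lambda,\Lambda^{7/3}\lambda^{-1/3})\le\Lambda^{7/4}$, this proves (1).
\end{pf}

\section{Identifiability Theorem for SPHS}\label{sec:main}

\begin{thm}[\textbf{Identifiability from partial snapshots}]\label{thm:main}
Let two stationary systems have the same law of $(Y_0,\dots,Y_{8n+1})$, and let $\Delta$ be nonresonant for the first.
\begin{enumerate}
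\item[(a)] Suppose that both are mechanical systems \eqref{eq:mechanical} with admissible forces, and that the linear part of the first is regular. Then
\[
K_1=K_2,\qquad\Gamma_1=\Gamma_2,\qquad\sigma_1\sigma_1^\top=\sigma_2\sigma_2^\top,\qquad F_1=F_2 .
\]
Regularity is not needed if the linear parts are known to agree.
\item[(b)] Suppose that both have the form \eqref{eq:system} with the same minimal linear part $(A,B,C)$, and that $f_1,f_2\in\mathcal S$. Then the drifts coincide: $Bf_1=Bf_2$.
\end{enumerate}
\end{thm}

\begin{pf}
In case (a), Lemma~\ref{lem:linear} shows that the linear parts agree and are minimal. After a rotation of one Brownian motion we may take $\sigma_1=\sigma_2$. So in both cases the systems share $(A,B,C)$, and we are in case (M) or (S). Fix one $\theta\in\mathcal E$ for which Lemma~\ref{lem:flight} holds for all ridge directions of both systems. The index $i\in\{1,2\}$ labels the system and is omitted when only one system is involved.

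\textit{Step 1: reweighting the data.}
Let $j\in\{0,1\}$ and $T_j=T+j\Delta$. We use two flights separated by $j$ steps:
\[
u_j(t)=u(t)+u(t-T_j),\qquad\bar x_j(t)=\bar x(t)+\bar x(t-T_j),\qquad
\Psi=\sum_{k=0}^m\theta_k^\top(Y_k+Y_{m+j+k}).
\]
The samples involved have indices $0\le k\le2m+j\le8n+1$. By \eqref{eq:basic} and the Cameron--Martin formula, for every bounded Borel function $\varphi$,
\begin{equation}\label{eq:CM}
\begin{split}
&\E\Bigl[\varphi\bigl((Y_k-\lambda C\bar x_j(k\Delta))_k\bigr)
\exp\Bigl(\lambda\Psi-\tfrac{\lambda^2}2\int|u_j|^2dt\Bigr)\Bigr]\\
&\qquad=\E\Bigl[\varphi\bigl((CZ^\lambda_{k\Delta})_k\bigr)
\exp\Bigl(\lambda\int u_j^\top f(\lambda\bar x_j+Z^\lambda)\,dt\Bigr)\Bigr],
\end{split}
\end{equation}
where
\[
dZ^\lambda_t=\bigl(AZ^\lambda_t+Bf(\lambda\bar x_j(t)+Z^\lambda_t)\bigr)dt+B\,dW_t,\qquad Z_0^\lambda=X_0\sim\mu .
\]
The left side of \eqref{eq:CM} is the same for both systems.

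\textit{Step 2: passage to the limit.}
Uniformly in $\lambda$, the process $Z^\lambda$ is within a bounded distance of a Gaussian process. So $\sup_\lambda\|Z^\lambda\|_\infty$ has Gaussian tails. By \eqref{eq:finfty}, and by continuous dependence on the initial state during the gap, $Z^\lambda$ converges uniformly and almost surely to a process $Z$. During each flight, $Z$ solves the linear equation with the deterministic forcing $Bf_\infty$. During the gap $[T,T_j]$ it solves \eqref{eq:system}.

Apply Lemma~\ref{lem:limit} to both flights. Let $\nu_{i,\lambda}$ be the law of $(CZ^\lambda_{k\Delta})_k$ for system $i$, weighted by the product of the two factors $e^{\mathcal R_\lambda}$. Since $7/4<2$, dominated convergence shows that $\nu_{i,\lambda}$ converges weakly to a finite measure $\nu_i$. This is the law of $(CZ_{k\Delta})_k$, weighted by one factor $e^{\psi^-+\psi^++\ell}$ for each flight. It has full support, because $C$ is onto and all transition laws are equivalent to Lebesgue measure.

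By \eqref{eq:CM}, $e^{E_{1,\lambda}}\nu_{1,\lambda}=e^{E_{2,\lambda}}\nu_{2,\lambda}$, where $E_{i,\lambda}=2\lambda\kappa_{0,i}+\lambda^{1/3}\kappa_i$ and $\kappa_i$ is a continuous function of the observed vector. Suppose that $\kappa_{0,1}\ne\kappa_{0,2}$ or $\kappa_1\ne\kappa_2$. Then on some open ball $E_{1,\lambda}-E_{2,\lambda}$ tends uniformly to $+\infty$ or to $-\infty$. This is impossible, since the masses that $\nu_{1,\lambda}$ and $\nu_{2,\lambda}$ give to the ball are eventually bounded above and away from zero. So the exponents agree, and
\[
\nu_1=\nu_2\qquad\text{for }j=0\text{ and for }j=1 .
\]

\textit{Step 3: deconvolution.}
Condition $Z$ on the two end states $(x,x')$ of one flight. It is then the Gaussian bridge of Lemma~\ref{lem:bridge} plus a deterministic function that does not depend on $(x,x')$. Weighting a Gaussian law by $e^{\ell}$ preserves its covariance and shifts its mean by an amount that depends only on $\ell$ and the covariance. The factors $e^{\psi^\pm}$ depend on $(x,x')$ only. So under the weighted law, the $m+1$ samples of this flight are conditionally
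\[
\mathcal N\bigl(M(x,x')+o_i,\ \Xi\bigr)
\]
for a constant vector $o_i$. The first sample is $Cx$, so the first block of $o_i$ is zero. The weighted transition from $x$ to $x'$ has a positive density $k_i(x,x')$. Both $o_i$ and $k_i$ are the same for the two flights and for both values of $j$.

By the Markov property, the weighted law of $(Z_0,Z_T,Z_{T_j},Z_{T_j+T})$ is the finite measure
\[
\pi_{i,j}=\mu_i(dx_1)\,k_i(x_1,x_2)\,dx_2\,P^i_{j\Delta}(x_2,dx_3)\,k_i(x_3,x_4)\,dx_4 .
\]
List the samples flight by flight, repeating the common one if $j=0$. Then $\nu_i$ is the image of $\pi_{i,j}$ under
\[
(x_1,x_2,x_3,x_4)\mapsto\bigl(M(x_1,x_2)+o_i,\ M(x_3,x_4)+o_i\bigr),
\]
convolved with $\mathcal N(0,\Xi)\otimes\mathcal N(0,\Xi)$. A Gaussian characteristic function has no zeros, so the two image measures are equal. They are nonzero and $M$ is injective. Hence $o_1-o_2=M(z^-,z^+)$ for unique vectors $z^\pm$, and $\pi_{2,j}$ is the translate of $\pi_{1,j}$ by $(z^-,z^+,z^-,z^+)$. The first block gives $Cz^-=0$.

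\textit{Step 4: removal of the weights.}
The $(x_2,x_3)$-marginal of $\pi_{i,j}$ is
\[
\alpha_i(x)\,dx\;P^i_{j\Delta}(x,dx')\,\beta_i(x'),\qquad
\alpha_i=\int\mu_i(dx_1)k_i(x_1,\cdot),\quad\beta_i=\int k_i(\cdot,x_4)\,dx_4 .
\]
The functions $\alpha_i,\beta_i$ are positive. They are finite almost everywhere, since $\pi_{i,0}$ is finite. For $j=0$ both marginals live on the diagonal, so $z^+=z^-=:z$. Let a tilde denote the second system in the coordinate $X^2-z$. The case $j=0$ gives $\alpha_1\beta_1=\tilde\alpha_2\tilde\beta_2$ almost everywhere. With $h=\beta_1/\tilde\beta_2$, the case $j=1$ then gives
\[
\tilde P^2_\Delta(x,dx')=\frac{h(x')}{h(x)}\,P^1_\Delta(x,dx')\qquad\text{for almost every }x .
\]
Both kernels have mass one, so $P^1_\Delta h=h$ almost everywhere. For $c>0$, the function $h_c=\min(h,c)$ satisfies $P^1_\Delta h_c\le h_c$, and invariance of $\mu_1$ forces equality. Hence $\E\,(h_c(X^1_\Delta)-h_c(X^1_0))^2=0$. The law of $(X^1_0,X^1_\Delta)$ is equivalent to Lebesgue measure, so every $h_c$, and thus $h$, is almost everywhere constant. Therefore $\tilde P^2_\Delta(x,\cdot)=P^1_\Delta(x,\cdot)$ for almost every $x$, and by weak continuity for every $x$.

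\textit{Step 5: conclusion.}
The drifts of the translated second system and of the first system differ by
\[
V(x)=Az+Bf_2(x+z)-Bf_1(x),
\]
which belongs to $C_b^\infty$. Proposition~\ref{prop:full} gives $V=0$. In case (a), the position component of $z$ vanishes because $Cz=0$, and its momentum component is $CAz=CV=0$. In case (b), letting $|x|\to\infty$ gives $Az=0$. In both cases $z=0$, and so $Bf_1=Bf_2$.
\end{pf}

\begin{rem}[\textbf{Resonances cannot be admitted}]\label{rem:sharp}
Take a damped mass-spring oscillator with $l=1$, $F=0$ and eigenvalues $-\gamma\pm ik\pi/\Delta$, where $k\ge1$ is an integer. These are all the resonant linear parts with $l=1$. The sampled covariance is
\[
\rho(j\Delta)=\rho(0)\,(-1)^{jk}e^{-\gamma j\Delta},\qquad j\ge0 .
\]
Replacing $k$ by $k+2$, and adjusting $\sigma$ to preserve $\rho(0)$, gives a different oscillator with the same law of the whole record. Thus, for one degree of freedom, all systems with a given linear part and admissible force are identifiable if and only if $\Delta$ is nonresonant.
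\end{rem}

\begin{rem}
Resonance refers to the linear part alone. Consider a Duffing or Van der Pol oscillator with additive noise on the momentum, on an arbitrarily large compact set, continued smoothly outside by an overdamped linear law. No step is then resonant. The positions identify the system for every $\Delta$, however many nonlinear oscillations occur between two samples.
\end{rem}

\begin{cor}[\textbf{Energy balance}]\label{cor:energy}
In Theorem~\ref{thm:main}(a), suppose that both systems have the port-Hamiltonian structure \eqref{eq:PH}. Then their Hamiltonians agree up to a constant. They have the same dissipated power $\nabla H^\top R\nabla H$ and the same passivity residual
\[
r=\tfrac12\Tr(BB^\top\nabla^2H)-\nabla H^\top R\nabla H .
\]
\end{cor}

\begin{pf}
The total force $\mathcal F=-\nabla U+(J_0-R_0)p$ is the same for both systems. We have $\nabla U(q)=-\mathcal F(q,0)$ and $p^\top R_0p=p^\top(\mathcal F(q,0)-\mathcal F(q,p))$. Finally, $\Tr(BB^\top\nabla^2H)=\Tr(\sigma\sigma^\top)$.
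\end{pf}

The residual $r$ is the function that controls the weak passivity bounds of \cite{source}. We next show that fitting the law of blocks of positions recovers the system.

Let $\mathcal C$ be a compact metric space of parameters $\vartheta$ for mechanical systems with admissible forces. Assume that $K_\vartheta$, $\Gamma_\vartheta$, $\sigma_\vartheta$ and $F_\vartheta(x)$ are continuous in $\vartheta$, and that the $F_\vartheta$ are uniformly bounded and uniformly Lipschitz. Shallow tanh networks of a given width with weights in a compact set are an example. Let $Q_\vartheta$ be the law of $(Y_0,\dots,Y_{8n+1})$, and let $\mathrm d$ be a metric for weak convergence.

\begin{cor}[\textbf{Consistent learning from positions}]\label{cor:learning}
Let the data come from $\vartheta_*\in\mathcal C$, with a regular linear part and a nonresonant step. Let $\hat Q_N$ be the empirical law of the first $N$ overlapping blocks of $8n+2$ consecutive positions, and let $\hat\vartheta_N$ minimize $\mathrm d(Q_\vartheta,\hat Q_N)$ over $\mathcal C$. Then, almost surely, the learned $K$, $\Gamma$ and $\sigma\sigma^\top$ converge to the true ones, and $F_{\hat\vartheta_N}\to F_{\vartheta_*}$ uniformly on compact sets.
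\end{cor}

\begin{pf}
By compactness, $\|e^{tA_\vartheta}\|$ decays exponentially, uniformly in $\vartheta$. So the invariant measures have uniformly bounded second moments. Solutions depend continuously on $\vartheta$ and on the initial state. Hence, as $\vartheta'\to\vartheta$, every weak limit of $\mu_{\vartheta'}$ is invariant for $\vartheta$ and equals $\mu_\vartheta$. It follows that $\vartheta\mapsto Q_\vartheta$ is continuous and that minimizers exist. By the ergodic theorem,
\[
\mathrm d(Q_{\hat\vartheta_N},Q_{\vartheta_*})\le2\,\mathrm d(\hat Q_N,Q_{\vartheta_*})\to0\qquad\text{almost surely}.
\]
Every limit point of $\hat\vartheta_N$ therefore has the block law $Q_{\vartheta_*}$, and by Theorem~\ref{thm:main}(a) it has the true coefficients. The uniform Lipschitz bound makes the convergence of the forces locally uniform.
\end{pf}

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} recovers the dynamics in physical coordinates. No change of the latent variable remains undetermined, although the momentum is never measured. In part (b) the sensor can be a single port output, such as the velocity of one mass in a network, provided that the linear part is minimal for it.

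The result has three limitations. First, the noise is additive. State-dependent noise changes the cost of leaving the nonlinear region, and Lemma~\ref{lem:limit} does not apply to it. Second, the force is arbitrary on compact sets but must saturate at infinity in the sense of Definition~\ref{def:admissible}. Forces that are globally polynomial or periodic, and deep networks without a cutoff, are not covered. Third, the proof uses rare events and gives no rate of convergence. The estimator of Corollary~\ref{cor:learning} does not use the reweighting, and how much data it needs is open.

\section{Conclusion}\label{sec:conclusion}
For mechanical stochastic port-Hamiltonian systems with additive noise and admissible forces, neither measured momenta nor a small sampling step are needed for identification. For almost every linear part, and away from its resonances, the law of finitely many position snapshots determines the force law, the noise covariance and the energy balance. This complements the approximation theorem of \cite{source}: within this class, a network that reproduces the recorded positions has the true continuous-time dynamics.

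\begin{thebibliography}{99}

\bibitem{bruckner}
D.~B. Br\"uckner, P.~Ronceray, and C.~P. Broedersz.
Inferring the dynamics of underdamped stochastic systems.
\textit{Physical Review Letters}, 125:058103, 2020.

\bibitem{cattiaux}
P.~Cattiaux, J.~R. Le\'on, and C.~Prieur.
Estimation for stochastic damping Hamiltonian systems under partial observation. II. Drift term.
\textit{ALEA}, 11:359--384, 2014.

\bibitem{cordoni}
F.~Cordoni, L.~Di~Persio, and R.~Muradore.
Stochastic port-Hamiltonian systems.
\textit{Journal of Nonlinear Science}, 32:91, 2022.

\bibitem{source}
L.~Di~Persio, M.~Ehrhardt, and Y.~Outaleb.
Stochastic port-Hamiltonian neural networks: Universal approximation with passivity guarantees.
arXiv:2603.10078, 2026.

\bibitem{ditlevsensamson}
S.~Ditlevsen and A.~Samson.
Hypoelliptic diffusions: filtering and inference from complete and partial observations.
\textit{Journal of the Royal Statistical Society B}, 81:361--384, 2019.

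\bibitem{ditlevsensorensen}
S.~Ditlevsen and M.~S{\o}rensen.
Inference for observations of integrated diffusion processes.
\textit{Scandinavian Journal of Statistics}, 31:417--429, 2004.

\bibitem{enss}
V.~Enss and R.~Weder.
The geometrical approach to multidimensional inverse scattering.
\textit{Journal of Mathematical Physics}, 36:3902--3921, 1995.

\bibitem{gassiat}
E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy.
Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space.
\textit{Journal of Machine Learning Research}, 21, 2020.

\bibitem{gobet}
E.~Gobet, M.~Hoffmann, and M.~Rei\ss.
Nonparametric estimation of scalar diffusions based on low frequency data.
\textit{Annals of Statistics}, 32:2223--2253, 2004.

\bibitem{hansensargent}
L.~P. Hansen and T.~J. Sargent.
The dimensionality of the aliasing problem in models with rational spectral densities.
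\textit{Econometrica}, 51:377--387, 1983.

\bibitem{hansenscheinkman}
L.~P. Hansen and J.~A. Scheinkman.
Back to the future: Generating moment implications for continuous-time Markov processes.
\textit{Econometrica}, 63:767--804, 1995.

\bibitem{hushum}
Y.~Hu and M.~Shum.
Nonparametric identification of dynamic models with unobserved state variables.
\textit{Journal of Econometrics}, 171:32--44, 2012.

\bibitem{li}
P.~Li, K.~Tan, D.~Moyer, and T.~Beckers.
Identify then realize: Contrastive learning of latent port-Hamiltonian dynamics from partial observations.
arXiv:2605.16682, 2026.

\bibitem{lindquist}
A.~Lindquist and G.~Picci.
\textit{Linear Stochastic Systems}.
Springer, 2015.

\bibitem{meltzer}
S.~Meltzer, S.~Eidnes, and A.~J. Stasik.
Learning partially observed systems with neural Hamiltonian ordinary differential equations.
arXiv:2605.23510, 2026.

\bibitem{nickl}
R.~Nickl.
Consistent inference for diffusions from low frequency measurements.
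\textit{Annals of Statistics}, 52:519--549, 2024.

\bibitem{pandit}
S.~M. Pandit and S.~M. Wu.
Unique estimates of the parameters of a continuous stationary stochastic process.
\textit{Biometrika}, 62:497--501, 1975.

\bibitem{phillips}
P.~C.~B. Phillips.
The problem of identification in finite parameter continuous time models.
\textit{Journal of Econometrics}, 1:351--362, 1973.

\bibitem{pokern}
Y.~Pokern, A.~M. Stuart, and P.~Wiberg.
Parameter estimation for partially observed hypoelliptic diffusions.
\textit{Journal of the Royal Statistical Society B}, 71:49--73, 2009.

\bibitem{unser}
M.~Unser and T.~Blu.
Cardinal exponential splines: Part I, theory and filtering algorithms.
\textit{IEEE Transactions on Signal Processing}, 53:1425--1438, 2005.

\bibitem{wang}
F.-Y. Wang.
Logarithmic Sobolev inequalities on noncompact Riemannian manifolds.
\textit{Probability Theory and Related Fields}, 109:417--424, 1997.

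\end{thebibliography}

\end{document}
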